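# Near the Spectral Threshold, Robustness Makes Linear Kernel GCNs Exponentially Larger

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adding a node feature kernel to the adjacency matrix has been proposed as a protection for Graph Convolutional Networks (GCNs) against noisy graphs. In this paper the limits of this protection are studied on a dense, undirected, two-class block model with high-dimensional Gaussian features. We consider all networks which propagate the features linearly through the graph and the linear kernel, with deterministic scalar weights and skip connections. We ask when the leading eigenvector of their Gram matrix correlates with the labels at signal-to-noise ratio $1+\epsilon$, where $1$ is the threshold. For a fixed, known split of the signal in which the graph has a nonzero share, $\Theta(\log(1/\epsilon))$ layers are necessary and sufficient. If all splits must be handled, $\Omega(\epsilon^{-1/2})$ layers are necessary, even when they are spread over a family of networks whose best member is chosen in hindsight. A family matches this bound up to one logarithm, and a single network of polynomial size exists. On a purely random graph, the originally proposed kernel GCN has a strictly worse threshold than the features alone.

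## 1 INTRODUCTION

A GCN (Kipf and Welling, 2017) accesses the node features only after mixing them along the graph, so a poor graph can destroy good features. Seddik et al. (2022) made this precise for the *random* GCN, whose weights are drawn at random. They reduce its Gram matrix to $\tilde X\tilde X^\top$, where $\tilde X$ holds the propagated features. They show that the leading eigenvector of this matrix is uninformative when the graph is pure noise. Their remedy is to add the kernel $K=XX^\top$ to the message passing operator, and their simulations show one fixed operator performing well over a range of graph qualities.

This raises the question of how robust a fixed architecture can be. In their model the graph has a strength $\lambda$ and the features have a strength $\rho$, and the natural threshold is $\lambda^2+\rho^2=1$. An ideally robust network would succeed everywhere above this threshold, whichever source carries the signal. One may hope to approach this ideal with better mixing weights, more layers or skip connections.

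We quantify the cost of doing so, for linear propagation with deterministic weights and for the eigenvector criterion of Seddik et al. Let $\lambda^2+\rho^2=1+\epsilon$. Under the assumptions of Section 3 our findings are as follows.

**(i)** If the ratio of $\lambda\neq0$ to $\rho$ is fixed and known, the smallest successful network has $\Theta(\log(1/\epsilon))$ layers. In particular, no finite network reaches the threshold.

**(ii)** A network with $m$ layers succeeds on a fraction $O(m\sqrt\epsilon)$ of the directions of $(\lambda,\rho)$. Robustness therefore requires $\Omega(\epsilon^{-1/2})$ layers. A family of total size $O(\epsilon^{-1/2}\log(1/\epsilon))$ suffices, as does one network of size $O(\epsilon^{-3/2}\log(1/\epsilon))$.

**(iii)** On a random graph, adding the kernel does not fully repair the GCN. For every nonzero weight on the graph there are feature strengths at which the features alone succeed and the network fails.

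Section 2 reviews related work. Section 3 contains the model and the lower bounds, and Section 4 the constructions. Full proofs are in the Supplementary Material.

## 2 RELATED WORK

The data model is a *contextual stochastic block model*. Deshpande et al. (2018) identified $\lambda^2+\rho^2=1$ as the weak recovery threshold of its Gaussian version and attained it with a tuned linear combination of the graph and the kernel. Lu and Sen (2023) established the threshold for sparse graphs. Optimal spectral methods for this and related multi-view models appear in Bandeira et al. (2024), Yang et al. (2026) and Du et al. (2026). The last of these removes the need to know the parameters by searching over a grid of critically tuned matrices. Our constructions borrow both the tuned combination and the grid. Those works analyse particular matrices, whereas we bound what any network of a given size can do.

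A second literature studies *depth*. Using the replica method, Duranthon and Zdeborová (2025) predict that trained GCNs without a kernel need large depth to approach Bayes optimality. Baranwal (2026) studies the value of depth on sparse graphs, and Laha et al. (2026) bound the regression error of GCNs on contaminated geometric graphs. We know of no earlier bound relating the size of a kernel GCN to its distance from the threshold, or to the range of signal splits that it tolerates.

Our tools come from *free probability*. Linearisation is due to Haagerup and Thorbjørnsen (2005), and Belinschi et al. (2021) use it to locate the outliers of a given polynomial. Finite-rank commutators and backward-shift invariant subspaces are known to characterise rational functions on Fock space (Jury et al., 2021; Miyagawa, 2022). Determinant formulae in the spirit of Lemma 9 appear in Banks et al. (2024) and Mai and Speicher (2024). We combine these ideas to obtain bounds which are uniform over all weights.

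## 3 ANALYSIS OF THE KERNEL GCN

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and limits of random quantities are in probability. The three assumptions below are in force in every statement.

**Assumption 1 (Node features).** The labels $y_1,\dots,y_n$ are independent uniform signs. The rows of $X\in\mathbb R^{n\times p}$ are $x_i=y_i\mu/\sqrt p+z_i$, with independent $z_i\sim\mathcal N(0,I_p/p)$.

**Assumption 2 (Graph structure).** The graph is undirected and has self-loops. Given the labels, its other edges are independent of each other and of $X$, and have probabilities $q^2(1+\eta y_iy_j/\sqrt n)$.

**Assumption 3 (Growth rate).** As $n\to\infty$, $p/n\to c\in(0,\infty)$. The values $q\in(0,1)$, $\eta\in\mathbb R$ and $\|\mu\|$ stay fixed, and so does the network.

Assumption 2 produces the rank-one graph signal analysed by Seddik et al. (2022). With $A_{\rm adj}$ the adjacency matrix, put
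$$A=\frac{A_{\rm adj}-q^2\mathbf 1\mathbf 1^\top}{\sqrt{nq^2(1-q^2)}},\qquad K=XX^\top,\qquad \bar y=\frac y{\sqrt n},\qquad s=\frac1{\sqrt c}.$$
The two signal strengths are
$$\lambda=\frac{q\eta}{\sqrt{1-q^2}}=r\cos\phi,\qquad \rho=s\|\mu\|^2=r\sin\phi .$$
We call $r^2$ the signal-to-noise ratio and $\phi\in[0,\pi]$ the *split*. A random graph has $\phi=\pi/2$.

A *network of size $m$* computes, for $j=1,\dots,m$,
$$H_j=[b_{j1}X,\dots,b_{jh}X]+\sum_{i<j}(\alpha_{ji}A+\beta_{ji}K+\gamma_{ji}I)H_i, \tag{1}$$
and outputs $\tilde X=H_m$. The real weights and the number of channels $h$ are arbitrary. Thus (1) allows skip connections, re-injection of the input and concatenation of parallel branches. The features alone have size $1$, and $(A+\beta K)X$ has size $2$.

The Gram matrix $\tilde X\tilde X^\top=P(A,K)$ is a noncommutative polynomial, which we assume to be nonzero. Its eigenvalue distribution has a limit whose right edge $E>0$ does not depend on $(\lambda,\rho)$ (Lemma 6). Let $\hat y_1,\hat y_2,\dots$ be orthonormal eigenvectors, in decreasing order of eigenvalue.

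- The network *succeeds* if $|\langle\hat y_1,\bar y\rangle|$ exceeds a positive constant with probability tending to one.
- It is *blind* if $\sum_{i\le k_n}\langle\hat y_i,\bar y\rangle^2\to0$ for every $k_n=o(n)$.

**Remark 1.** Seddik et al. (2022) centre the kernel in the message passing operator. The results of this section also hold with centring, as explained after Lemma 6.

In this section $C$ denotes constants which depend only on $c$.

### 3.1 Networks Tuned to the Split

Define
$$\beta_\phi=\frac{\sin\phi}{s(1+s\sin\phi)},\qquad z_\phi=1+\cos^2\phi+\frac{\sin\phi}{s}.$$
The linear combination tuned to the split $\phi$ is $A\cos\phi+\beta_\phi K$. Our first result shows that every nearly optimal network carries a trace of it: evaluated on *scalars*, $P$ must be almost constant along a corresponding line.

**Theorem 1 (Rigidity).** *Let $0<\epsilon\le1$. If a network of size $m$ is not blind at $(r,\phi)$ and $r^2\le1+\epsilon$, then*
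$$\Big|1-\frac{P(x,\kappa)}E\Big|\le\sqrt\epsilon\,\big(C(1+|x|+|\kappa|)\big)^{2m}$$
*for all real $x,\kappa$ with $x\cos\phi+\kappa\beta_\phi=z_\phi$.*

*Sketch of proof.* We attach to the network two $2m\times2m$ matrices with $T_1^\top T_1+T_2^\top T_2\preceq I$. The network is blind unless $\lambda T_1+\rho T_2$ has an eigenvalue at least $1$. Near the threshold this forces $T_1$ and $T_2$ to have an approximate common eigenvector. A determinant identity transfers this to $P$. See Section B. ∎

A Gram polynomial vanishes when $\kappa=0$, which conflicts with Theorem 1.

**Corollary 2 (Known split).** *If $\phi\ne\pi/2$, every network of size $m$ is blind whenever*
$$r^2\le1+(|\cos\phi|/C)^{4m}.$$

*Proof.* Take $(x,\kappa)=(z_\phi/\cos\phi,0)$ in Theorem 1. As $P(x,0)=0$ and $z_\phi\le2+1/s$, we obtain $1\le\sqrt\epsilon\,(C/|\cos\phi|)^{2m}$. Now enlarge $C$. ∎

**Corollary 3 (Case $\eta=0$).** *Let $\tilde X=(\alpha A+\beta K+\gamma I)^{m-1}X$, with $m\ge2$, $\alpha\neq0$ and $|\alpha|+|\beta|+|\gamma|=1$. If $\eta=0$, this network is blind whenever $\rho^2\le1+(|\alpha|/C)^{4m}$.*

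*Proof.* For $\phi=\pi/2$ the line is $\kappa=(1+s)^2$. On it, $P(x,\kappa)=\kappa(\alpha x+\beta\kappa+\gamma)^{2m-2}$ vanishes at a point with $|x|\le C/|\alpha|$. Conclude as before. ∎

The leading eigenvector of $K$ is informative for every $\rho>1$ (Paul, 2007). Hence the threshold in Corollary 3 is strictly worse than that of the features alone.

### 3.2 Networks Robust to the Split

Corollary 2 allows the threshold to be approached exponentially fast in one direction. The next result shows that this cannot happen in many directions at once.

**Theorem 4 (Price of robustness).** *Fix a network of size $m$ and $\epsilon>0$. Outside a set of splits of Lebesgue measure at most*
$$13\,m\sqrt\epsilon,$$
*the network is blind for all $r^2\le1+\epsilon$. Consequently, if for every split some member of a finite family succeeds at $r^2=1+\epsilon$, then the sizes of the members sum to at least $\pi/(13\sqrt\epsilon)$.*

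*Sketch of proof.* If the network is not blind, the powers of $T_1\cos\phi+T_2\sin\phi$ stay large up to an exponent of order $1/\epsilon$. Parseval's identity shows that their squared Frobenius norm at exponent $l$, averaged over $\phi$, is $O(m/\sqrt l)$. See Section C. ∎

The bound for families covers hyperparameter selection from a finite list, even by an oracle who sees the labels.

## 4 CONSTRUCTIONS

We now show that Corollary 2 has the correct order, and that Theorem 4 is sharp for families up to a logarithm.

**Theorem 5.** *Fix $\bar r\ge2$, let $0<\epsilon\le1/2$, and consider signals with $1+\epsilon\le r^2\le\bar r^2$. The implied constants below depend only on $c$ and $\bar r$.*

*(a) For every $\psi\in[0,\pi]$, a network of size $O(\log(1/\epsilon))$ succeeds for all such signals with $|\phi-\psi|\le\sqrt\epsilon/2$.*

*(b) There is a family of total size $O(\epsilon^{-1/2}\log(1/\epsilon))$ such that, for all such signals, the member with the largest leading eigenvalue succeeds.*

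*(c) A single network of size $O(\epsilon^{-3/2}\log(1/\epsilon))$ succeeds for all such signals.*

*Sketch of proof.* The obstacle in Corollary 2 is the factor $K$ in the middle of every Gram matrix. We remove it by whitening the features. This is possible even when $p<n$, because a bounded number of Chebyshev graph filters (Defferrard et al., 2016) makes the Gram matrix well conditioned in the limit. Whitening to accuracy $\epsilon^{O(1)}$ takes $O(\log(1/\epsilon))$ layers, and one tuned layer then gives (a). A grid gives (b). Amplifying and concatenating its members gives (c). See Section D. ∎

## 5 CONCLUSION

For linear kernel GCNs on the dense two-class model, *approaching the threshold takes logarithmically many layers for a known split involving the graph, and polynomially many when the split is unknown*. Up to a logarithm, no robust architecture is smaller than a grid search over the mixing weight. For a single robust network we have not determined the exponent, which lies between $1/2$ and $3/2$. Our results do not cover nonlinearities between layers, weights fitted continuously to the data, supervised readouts, sparsified kernels, or sparse or directed graphs.

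---

# Supplementary Material

## A RANDOM MATRIX THEORY BACKGROUND

Let $\mathcal F$ be the Hilbert space with orthonormal basis $|\omega\rangle$, indexed by the finite words over $\{1,2\}$. Let $\Omega$ be the vector of the empty word and $\Pi$ the projection onto it. Define the isometries $L_i|\omega\rangle=|i\omega\rangle$ and $R_i|\omega\rangle=|\omega i\rangle$, and put
$$\mathsf a=L_1+L_1^*,\qquad \mathsf k=(1+sL_2)(1+sL_2^*),\qquad \tau(\cdot)=\langle\Omega,\cdot\,\Omega\rangle .$$
Under $\tau$, the operators $\mathsf a$ and $\mathsf k$ are free, with the semicircle and Marchenko–Pastur laws (Nica and Speicher, 2006).

Let $W$ be distributed as $A$ for $\eta=0$, with its diagonal set to zero. Let $K_0$ be independent of $W$ and distributed as $K$ for $\mu=0$. We use two known facts.

**(F1)** For every polynomial $Q$, $n^{-1}\operatorname{Tr}Q(W,K_0)\to\tau(Q(\mathsf a,\mathsf k))$. Also $\|W\|\to2$ and $\|K_0\|\to(1+s)^2$ (Anderson et al., 2010; Bai and Silverstein, 2010; Mingo and Speicher, 2017).

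**(F2)** Let $Y$ be symmetric, of bounded norm and independent of $W$. If $z-\lambda_{\max}(Y)$ is bounded below by a positive constant, then for fixed $\alpha$,
$$\lambda_{\max}(Y+\alpha W)\le z+\alpha^2n^{-1}\operatorname{Tr}(z-Y)^{-1}+o(1).$$
Indeed, Brailovskaya and van Handel (2024) bound the left side by the edge of the associated free model, up to $o(1)$. By Lehner (1999), that edge is at most $\lambda_{\max}(Z^{-1}+Y+\alpha^2\mathbb E[WZW])$ for every $Z\succ0$. Take $Z=(z-Y)^{-1}$ and use $\mathbb E[WZW]=n^{-1}\operatorname{Tr}(Z)I+O(\|Z\|/n)$.

By (F1), $\tau$ is a trace on the $C^*$-algebra generated by $\mathsf a$ and $\mathsf k$. The monomials in $\mathsf a,\mathsf k$ applied to $\Omega$ form a basis of the span of the words, by induction on length. So $\Omega$ is cyclic and $\tau$ is faithful. In particular, the spectrum of a self-adjoint element equals the support of its spectral measure at $\Omega$.

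The signal is modelled by
$$\mathsf a'=\mathsf a+\lambda\Pi,\qquad \mathsf k'=D\mathsf kD,\qquad D=(1+s\rho\Pi)^{1/2}.$$

**Lemma 6.** *For every polynomial $Q$,*
$$n^{-1}\operatorname{Tr}Q(A,K)\to\tau(Q(\mathsf a,\mathsf k)),\qquad \bar y^\top Q(A,K)\bar y\to\tau(Q(\mathsf a',\mathsf k')).$$

*Proof.* Generate the graphs with parameters $\eta$ and $0$ from the same uniform variables. Given $y$, their difference has independent bounded entries above the diagonal, of variance $O(n^{-1/2})$. By the matrix Bernstein inequality it is within $O(n^{1/4}\sqrt{\log n})$ of its mean in norm.

Next write $X=\bar yf^\top+Z_\perp$, where $f=X^\top\bar y=\sqrt{n/p}\,\mu+g$. Here $g\sim\mathcal N(0,I_p/p)$ is independent of $Z_\perp$ given $y$. Choose an orthogonal $O=O(g)$ with $O^\top f=(\|f\|/\|g\|)g$. Given $y$, the matrix $Z'=\bar yg^\top+Z_\perp O$ has independent $\mathcal N(0,1/p)$ entries, and $XO=(I+(\|f\|/\|g\|-1)\bar y\bar y^\top)Z'$.

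Since $\|f\|^2/\|g\|^2\to1+s\rho$, we obtain, in norm,
$$A=W+\lambda\bar y\bar y^\top+o(1),\qquad K=D_nK_0D_n+o(1), \tag{2}$$
where $D_n=(I+s\rho\bar y\bar y^\top)^{1/2}$ and $(W,K_0)$ is independent of $y$. The first limit follows because the perturbations have bounded rank.

If $Y$ is a monomial in $W,K_0$, then given $Y$ the variable $\bar y^\top Y\bar y$ has mean $n^{-1}\operatorname{Tr}Y$ and variance at most $2\|Y\|^2/n$. Expanding (2) writes $\bar y^\top Q(A,K)\bar y$ as a polynomial in such variables, up to $o(1)$. The same expansion with $\Pi$ in place of $\bar y\bar y^\top$ gives $\tau(Q(\mathsf a',\mathsf k'))$. ∎

The centring matrix $I-\mathbf 1\mathbf 1^\top/n$ is independent of $y$ and differs from $I$ by rank one. Inserting it in the monomials changes neither limit, which proves Remark 1. By polynomial approximation, Lemma 6 also applies to products involving continuous functions of self-adjoint polynomials.

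Write $\mathsf P=P(\mathsf a,\mathsf k)$ and $\mathsf P'=P(\mathsf a',\mathsf k')$. Both are positive semidefinite. Let $\nu$ and $\nu'$ be their spectral measures at $\Omega$. Then $E=\|\mathsf P\|=\max\operatorname{supp}\nu>0$.

**Lemma 7.** *If $\nu'([E,\infty))=0$, the network is blind.*

*Proof.* Given $\delta>0$, choose $E'<E$ with $\nu'([E',\infty))<\delta$. By Lemma 6, a positive fraction of the eigenvalues of $P(A,K)$ exceed $E'$. By the same lemma, the squared projection of $\bar y$ on their eigenvectors is at most $\delta+o(1)$. ∎

Finally, let $V$ multiply $|\omega\rangle$ by $\sqrt{1+s\rho}$ if $\omega$ ends in $2$, and fix it otherwise. Put $\mathsf k''=\mathsf k+s\rho\Pi\mathsf k$. Comparing matrix entries gives
$$V\mathsf a'V^{-1}=\mathsf a',\qquad V\mathsf k''V^{-1}=\mathsf k',\qquad V\Omega=\Omega. \tag{3}$$
We may therefore replace $\mathsf k'$ by $\mathsf k''$ when computing spectra or values of $\tau$.

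## B PROOF OF THEOREM 1

### B.1 Linearisation

Let $B=(b_{jl})$ and $\Lambda=I-(\gamma_{ji})-(\alpha_{ji})x-(\beta_{ji})\kappa$. Let $\Lambda^\dagger$ be obtained by transposing the coefficient matrices. Both are unitriangular. With $e_j$ the standard basis vectors, (1) gives
$$P=e_m^\top\Lambda^{-1}BB^\top\kappa\,(\Lambda^\dagger)^{-1}e_m .$$
Put $d=2m$ and define the $d\times d$ pencil
$$\mathcal L_w(x,\kappa)=\begin{pmatrix}\Lambda&-wBB^\top\kappa\\-e_me_m^\top&\Lambda^\dagger\end{pmatrix}=N_0-N_1x-N_2\kappa .$$
Only $N_2$ depends on $w$, and $\det N_0=1$. Block elimination gives the following properties.

**(P1)** For bounded operators $x,\kappa$, the pencil is invertible exactly when $1-wP$ is. For scalars its determinant is $1-wP(x,\kappa)$.

**(P2)** Let $\mathcal R=(1-wP)^{-1}$. The lower left block of $\mathcal L_w^{-1}$ is $(\Lambda^\dagger)^{-1}e_m\mathcal Re_m^\top\Lambda^{-1}$. Each entry of its last column is a polynomial in $(w,x,\kappa)$ multiplied on the right by $\mathcal R$, and the last entry is $\mathcal R$.

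**(P3)** At $w=0$ the pencil is unitriangular, once the last $m$ coordinates are reversed.

For $0\le w<1/E$ let $\mathcal L=\mathcal L_w(\mathsf a,\mathsf k)$. We also write $\Omega$ for the map $v\mapsto v\otimes\Omega$ on $\mathbb R^d$. Define
$$J=\mathcal L^{-1}\Omega,\qquad G=\Omega^*J,\qquad T_1=N_1G,\qquad T_2=sN_2\Omega^*\mathsf kJ .$$
The last three are real $d\times d$ matrices. As $J$ is injective, $\|v\|_J=\|Jv\|$ is a Euclidean norm on $\mathbb R^d$.

**Lemma 8.** *Put $\Gamma=I+T_1^2+T_2/s$, $M=I+sT_2$ and $\Delta=I-\lambda T_1-\rho T_2$.*

*(a) $\|T_1v\|_J^2+\|T_2v\|_J^2\le\|v\|_J^2$ for all $v$.*

*(b) $\Omega^*\mathsf kJ=GM$, $\;N_2GM=T_2/s$ and $N_0G=\Gamma$.*

*(c) If $\Delta$ is invertible, so is $1-w\mathsf P'$, and $\tau((1-w\mathsf P')^{-1})=e_d^\top\Omega^*J\Delta^{-1}e_d$.*

*Proof.* (a) We have $[R_i^*,L_j]=\delta_{ij}\Pi$ and $[R_i^*,L_j^*]=0$. Hence
$$[R_1^*,\mathsf a]=\Pi,\qquad [R_2^*,\mathsf k]=s\Pi\mathsf k,\qquad [R_1^*,\mathsf k]=[R_2^*,\mathsf a]=0 .$$
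Since $R_i^*\mathcal LJ=R_i^*\Omega=0$, we get $\mathcal LR_i^*J=-[R_i^*,\mathcal L]J=\Omega T_i$. That is,
$$R_i^*J=JT_i .$$
The claim follows from $R_1R_1^*+R_2R_2^*\preceq1$.

(b) We have $\Omega^*L_i^*J=\Omega^*R_i^*J=GT_i$. So $\Omega^*\mathsf aJ=GT_1$ and $\Omega^*\mathsf kJ=GM$. The second identity is now the definition of $T_2$, and the third is the equation $\Omega^*\mathcal LJ=I$.

(c) Let $\mathcal L'=\mathcal L_w(\mathsf a',\mathsf k'')=\mathcal L-\Omega(\lambda N_1\Omega^*+s\rho N_2\Omega^*\mathsf k)$. Then $\mathcal L'J=\Omega\Delta$. By the Woodbury identity $\mathcal L'$ is invertible if $\Delta$ is, and then $\mathcal L'^{-1}\Omega=J\Delta^{-1}$. Apply (P1), (P2) and (3). ∎

### B.2 A Determinant Identity

The next lemma is what makes Theorem 1 uniform in the weights.

**Lemma 9.** *For $0\le w<1/E$,*
$$\tau\log(1-w\mathsf P)=\tfrac12\operatorname{Tr}T_1^2+s^{-1}\operatorname{Tr}T_2-\log|\det\Gamma|-s^{-2}\log|\det M|. \tag{4}$$
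*Consequently $|\det\Gamma\,\det M|\ge C^{-m}$ and $\nu(\{E\})=0$.*

*Proof.* Lemma 8(b) gives $(I-s^2N_2G)M=I$. So $M$ is invertible and commutes with $N_2G$. The identity $N_0G=\Gamma$ then reads
$$(N_0-N_1GN_1-MN_2)G=I. \tag{5}$$
In particular $G$ is invertible. For a matrix $Y$ define
$$\Phi(Y,w)=\operatorname{Tr}N_0Y-\log|\det Y|-\tfrac12\operatorname{Tr}(N_1Y)^2+s^{-2}\log|\det(I-s^2N_2Y)| .$$
Equation (5) says that the derivative of $\Phi$ in $Y$ vanishes at $Y=G$. Writing $\dot N_2$ for the derivative in $w$, we find
$$\frac{d}{dw}\Phi(G(w),w)=-\operatorname{Tr}(\dot N_2GM)=-\operatorname{Tr}(\dot N_2\Omega^*\mathsf kJ)=-\tau\big(\mathsf P(1-w\mathsf P)^{-1}\big).$$
The last step uses that the only nonzero block of $\dot N_2$ is $BB^\top$ in the upper right, together with (P2) and the trace property.

At $w=0$, (P3) shows that $N_0$ and $G$ are unitriangular and $N_1,N_2$ strictly triangular, so $\Phi=d$. Thus $\Phi(G(w),w)-d=\tau\log(1-w\mathsf P)$. Substituting $N_0G=\Gamma$ gives (4).

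By Lemma 8(a), the traces in (4) are at most $d$ in absolute value. Moreover $|\det\Gamma|\le(2+1/s)^d$ and $|\det M|\le(1+s)^d$. The left side of (4) is nonpositive, so both logarithms of determinants are at least $-Cm$.

The same upper bounds show that the right side of (4) is at least $-Cm$. An atom of $\nu$ at $E$ would send the left side to $-\infty$ as $w\uparrow1/E$. ∎

### B.3 Passing to the Edge

For each $w$, write $T_1,T_2$ in a basis orthonormal for $\|\cdot\|_J$. By compactness they converge along some sequence $w_j\uparrow1/E$. The limits $\hat T_1,\hat T_2$ do not depend on $(\lambda,\rho)$, and
$$\hat T_1^\top\hat T_1+\hat T_2^\top\hat T_2\preceq I. \tag{6}$$

**Lemma 10.** *If the network is not blind at $(r,\phi)$, then $r\ge1$ and $\hat T_\phi=\hat T_1\cos\phi+\hat T_2\sin\phi$ has a real eigenvalue in $[1/r,1]$.*

*Proof.* By (6) it suffices to show that $\lambda\hat T_1+\rho\hat T_2$ has a real eigenvalue at least $1$. By Lemma 7 there are two cases.

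Suppose first that $\|\mathsf P'\|>E$. Replace $(\lambda,\rho)$ by $(t\lambda,t\rho)$ with $t\in[0,1]$. The norm of $\mathsf P'$ is continuous in $t$, lies in its spectrum and equals $E$ at $t=0$. So for large $j$ it equals $1/w_j$ at some $t_j\in(0,1]$. By Lemma 8(c), $\lambda T_1+\rho T_2$ has the eigenvalue $1/t_j\ge1$ at $w=w_j$. Pass to the limit.

Otherwise $\|\mathsf P'\|\le E$ and $\nu'(\{E\})>0$. Suppose that $I-\lambda\hat T_1-\rho\hat T_2$ is invertible. Then $\|\Delta^{-1}\|_J$ is bounded along $w_j$ for large $j$. Lemma 8(c) and (P2) give
$$\frac{\nu'(\{E\})}{1-w_jE}\le\tau\big((1-w_j\mathsf P')^{-1}\big)\le\|\Delta^{-1}\|_J\|Je_d\|=O\big(\|(1-w_j\mathsf P)^{-1}\Omega\|\big).$$
By dominated convergence, $(1-w_jE)\|(1-w_j\mathsf P)^{-1}\Omega\|\to\nu(\{E\})^{1/2}$. This is zero by Lemma 9, a contradiction. ∎

*Proof of Theorem 1.* For scalars $x,\kappa$, Lemma 8(b) gives
$$\mathcal L_w(x,\kappa)\,GM=\Xi(T_1,T_2):=(I+T_1^2+T_2/s-xT_1)(I+sT_2)-\kappa T_2/s .$$
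Take determinants, use (P1) and Lemma 9, and let $w=w_j\to1/E$. This yields
$$|\det\Xi(\hat T_1,\hat T_2)|\ge C^{-m}\,|1-P(x,\kappa)/E| . \tag{7}$$

By Lemma 10 there is a unit vector $v$ with $\hat T_\phi v=tv$ and $t\ge(1+\epsilon)^{-1/2}$. By (6),
$$\|(\hat T_1-\cos\phi)v\|^2+\|(\hat T_2-\sin\phi)v\|^2\le2-2t\le\epsilon .$$
The polynomial $\Xi$ has degree three, and the absolute values of its coefficients sum to at most $C(1+|x|+|\kappa|)$. On the line in Theorem 1,
$$\Xi(\cos\phi,\sin\phi)=(1+s\sin\phi)(z_\phi-x\cos\phi-\kappa\beta_\phi)=0 .$$
Hence $\|\Xi(\hat T_1,\hat T_2)v\|\le C\sqrt\epsilon\,(1+|x|+|\kappa|)$, which bounds the smallest singular value. The other $2m-1$ singular values are at most $C(1+|x|+|\kappa|)$. Multiply them and compare with (7). ∎

## C PROOF OF THEOREM 4

Put $U_\pm=(\hat T_1\mp i\hat T_2)/\sqrt2$. Then $U_+^*U_++U_-^*U_-\preceq I$ by (6), and
$$\hat T_\phi=(e^{i\phi}U_++e^{-i\phi}U_-)/\sqrt2 .$$
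For $\omega\in\{+,-\}^l$ let $U_\omega$ be the corresponding product. Induction on $l$ gives $\sum_\omega\|U_\omega\|_F^2\le d$.

Each Fourier coefficient of $\hat T_\phi^{\,l}$ is $2^{-l/2}$ times a sum of at most $\binom l{\lfloor l/2\rfloor}$ of these products, and each product occurs once. Also $\hat T_{\phi+\pi}=-\hat T_\phi$. Parseval's identity and the Cauchy–Schwarz inequality therefore give
$$\frac1\pi\int_0^\pi\|\hat T_\phi^{\,l}\|_F^2\,d\phi\le d\,2^{-l}\binom l{\lfloor l/2\rfloor}\le d\sqrt{\frac2{\pi l}} .$$

If the network is not blind at $(r,\phi)$ for some $r^2\le1+\epsilon$, Lemma 10 gives $\|\hat T_\phi^{\,l}\|_F^2\ge(1+\epsilon)^{-l}$. Take $l=\lceil1/(2\epsilon)\rceil$. By Markov's inequality, the splits satisfying this bound have measure at most
$$2m\sqrt{2\pi/l}\,(1+\epsilon)^l\le4\sqrt{\pi e}\,(1+\epsilon)\,m\sqrt\epsilon .$$
This is below $13m\sqrt\epsilon$ for $\epsilon\le0.1$. For larger $\epsilon$ we have $13\sqrt\epsilon>\pi$, and there is nothing to prove. The statement on families follows by a union bound. ∎

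## D PROOF OF THEOREM 5

Constants now depend on $c$ and $\bar r$. Statements about finite matrices hold with probability tending to one.

### D.1 Whitening

Let $U_0=1$, $U_1=x$ and $U_{j+1}=xU_j-U_{j-1}$. Put $h=3\lceil(1+s)^2\rceil$ and
$$X_0=[U_0(A)X,\dots,U_{h-1}(A)X],\qquad Q_0=\sum_{j<h}U_j(A)KU_j(A).$$
By Horner's rule, $X_0$ is the output of a network of size $h$, and $Q_0$ is its Gram matrix.

We claim that $Q_0(\mathsf a',\mathsf k')\succeq1$. The identity $U_j^2-U_{j-1}U_{j+1}=1$ shows that any three consecutive squares sum to at least $1$. Hence $\sum_{j<h}U_j^2\ge h/3$ on $\mathbb R$. By induction $U_j(\mathsf a')L_2=L_1^jL_2$, and these isometries have orthogonal ranges. So $\sum_j\|L_2^*U_j(\mathsf a')\xi\|^2\le1$ for every unit vector $\xi$. Since $D\succeq1$, the triangle inequality gives
$$\langle\xi,Q_0(\mathsf a',\mathsf k')\xi\rangle^{1/2}=\Big(\sum_{j<h}\|(D+sL_2^*)U_j(\mathsf a')\xi\|^2\Big)^{1/2}\ge\sqrt{h/3}-s\ge1 .$$

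Let $b$ be a constant bounding $\|Q_0(A,K)\|$ and $\|Q_0(\mathsf a',\mathsf k')\|$ for all $r\le\bar r$. Define
$$\chi(t)=b^{-1/2}\sum_{j<l}\binom{2j}j4^{-j}(1-t/b)^j .$$
This truncates the series of $t^{-1/2}$, whose coefficients are positive and decreasing. Hence $1-(1-t/b)^l\le\sqrt t\,\chi(t)\le1$ on $[0,b]$.

Given $\zeta\in(0,1/2)$, take $l=O(\log(1/\zeta))$. Multiplying a layer by $Q_0$ costs $O(1)$ layers, so $X_1=\chi(Q_0)X_0$ has size $O(\log(1/\zeta))$. Its Gram polynomial $Q=\chi(Q_0)^2Q_0$ satisfies
$$0\preceq Q(A,K)\preceq I,\qquad Q(\mathsf a',\mathsf k')\succeq1-\zeta . \tag{8}$$

### D.2 The Tuned Operator

For $\psi\in[0,\pi]$ write $\beta=\beta_\psi$ and
$$S_\psi=\frac{A\cos\psi+\beta K+(3+\bar r)I}{z_\psi+3+\bar r}.$$
This matrix is positive semidefinite, with norm at most $C$. Let $(\sigma_\psi,v_\psi)$ be its leading eigenpair.

For $t\in(0,1]$ put
$$t_1=t\cos\psi,\qquad t_2=\frac{s\beta t}{1-s^2\beta t},\qquad z(t)=\frac1t+t\cos^2\psi+\beta(1+st_2).$$
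We have $0\le t_2\le t\sin\psi$, with $t_2=\sin\psi$ at $t=1$. Also
$$z(1)=z_\psi,\qquad z'(t)=-(1-t_1^2-t_2^2)/t^2 . \tag{9}$$

For $t<1$ the vector $\xi_t=\sum_\omega\big(\prod_it_{\omega_i}\big)|\omega\rangle$ lies in $\mathcal F$. It satisfies $L_i^*\xi_t=t_i\xi_t$ and $(t_1L_1+t_2L_2)\xi_t=\xi_t-\Omega$. Using $s\beta(1+st_2)=t_2/t$, we obtain
$$\begin{aligned}(z(t)-\mathsf a\cos\psi-\beta\mathsf k)\,\xi_t&=\Omega/t,\\ (z(t)-\mathsf a'\cos\psi-\beta\mathsf k'')\,\xi_t&=(1-\lambda t_1-\rho t_2)\,\Omega/t .\end{aligned} \tag{10}$$

*The bulk.* Let $t<1$ and $z_0=1/t+\beta(1+st_2)$. We have $z_0>\beta(1+s)^2$: this is clear if $\beta=0$, and otherwise $z_0=\beta(1+s^2+s(t_2+1/t_2))$. The computation in (10) without the letter $1$ gives $\tau((z_0-\beta\mathsf k)^{-1})=t$. So (F1) and (F2) give $\lambda_{\max}(W\cos\psi+\beta K_0)\le z(t)+o(1)$. Letting $t\uparrow1$ and using (2), we conclude that
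$$v^\top S_\psi v\le1+o(1)\quad\text{uniformly over unit }v\perp\bar y . \tag{11}$$
It also follows from (F1) and faithfulness that $\mathsf a\cos\psi+\beta\mathsf k\preceq z_\psi$.

We use an elementary inequality twice. If $Y\succeq0$ has leading unit eigenvector $v$, and its compression to $\bar y^\perp$ has norm $\theta$, then splitting $v$ along $\bar y$ gives
$$\|Y\|\le\theta+3\|Y\|\,|\langle v,\bar y\rangle| . \tag{12}$$

*The outlier.* Suppose that $|\phi-\psi|\le\sqrt\epsilon/2$. The function $\lambda t_1+\rho t_2$ is $C$-Lipschitz in $t$ and vanishes at $0$. At $t=1$ it equals $r\cos(\phi-\psi)\ge1+\epsilon/6$. So it equals $1$ at some $t\le1-\epsilon/C$.

By (10) and (3), $V\xi_t$ is then an eigenvector of $\mathsf a'\cos\psi+\beta\mathsf k'$ which is not orthogonal to $\Omega$. By (9) its eigenvalue is at least $z_\psi+(1-t)^2/2$. Lemma 6 now gives
$$\sigma_\psi\ge1+3g,\qquad g:=\epsilon^2/C . \tag{13}$$

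Fix this $g\le1$, and set $\zeta=g^3/C_*$ for a large constant $C_*$. Call any $\psi$ *active* if $\sigma_\psi\ge1+g$. By (11), all other eigenvalues of $S_\psi$ are at most $1+o(1)$. For active $\psi$, (12) lets us orient $v_\psi$ so that
$$u_\psi:=\langle v_\psi,\bar y\rangle\ge g/C .$$

Let $f$ be continuous, equal to $0$ below $1+g/2$ and to $1$ above $1+g$. For active $\psi$ we have $f(S_\psi)\bar y=u_\psi v_\psi$. By Lemma 6 and (8), $\bar y^\top f(S_\psi)(Q-(1-\zeta)I)f(S_\psi)\bar y$ has a nonnegative limit. Therefore
$$v_\psi^\top Qv_\psi\ge1-\zeta-o(1)\quad\text{for active }\psi . \tag{14}$$

### D.3 Parts (a) and (b)

The network $S_\psi X_1$ has size $O(\log(1/\epsilon))$ and Gram matrix $S_\psi QS_\psi\preceq S_\psi^2$. Let $(\hat\sigma_\psi,\hat y)$ be the leading eigenpair of the Gram matrix. If $\psi$ is active, (14) gives
$$\sigma_\psi^2(1-\zeta)-o(1)\le\hat\sigma_\psi\le\hat y^\top S_\psi^2\hat y\le\sigma_\psi^2-(\sigma_\psi^2-1-o(1))\big(1-\langle\hat y,v_\psi\rangle^2\big).$$
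So $1-\langle\hat y,v_\psi\rangle^2\le C\zeta/g$. For $C_*$ large this implies $|\langle\hat y,\bar y\rangle|\ge u_\psi/2$. Together with (13), this proves (a).

For (b), take a set $\Psi$ of $\lceil\pi/\sqrt\epsilon\rceil$ angles such that every split is within $\sqrt\epsilon/2$ of one of them. By (13) and the last display, the largest $\hat\sigma_\psi$ is at least $(1+g)^2$. Since $\hat\sigma_\psi\le\sigma_\psi^2$, the maximiser is active, and so it succeeds.

### D.4 Part (c)

Let $F$ be the Chebyshev polynomial of the first kind of degree $l'$. Then $F(1+g)/F(1+3g)\le2e^{-l'\sqrt g/C}$. Choose $l'=O(\epsilon^{-1}\log(1/\epsilon))$ so that this ratio is at most $\zeta/|\Psi|$. The network concatenates $F(S_\psi)X_1$ over $\psi\in\Psi$, and has the stated size.

Let $Y$ be its Gram matrix divided by $\max_\psi F(\sigma_\psi)^2$. After removing the leading eigenvector when $\psi$ is active, each $F(S_\psi)$ has norm at most $F(1+g)$. By (8), (13) and (14),
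$$\|Y-Y_0\|\le3\zeta,\qquad Y_0=\sum_{\psi\text{ active}}w_\psi v_\psi v_\psi^\top,\qquad w_\psi\ge0,\qquad\|Y_0\|\ge\tfrac12 .$$
It remains to rule out cancellation between the $v_\psi$.

Let $S'_\psi$ be $S_\psi$ evaluated at $(\mathsf a',\mathsf k')$. If $f(S'_\psi)\Omega=0$, Lemma 6 shows that $\psi$ is inactive. Otherwise $f(S'_\psi)\Omega$ is an eigenvector of $S'_\psi$, because by (11) and Lemma 6 the spectral measure at $\Omega$ has only one support point above $1$. By (9), the corresponding eigenvalue of $\mathsf a'\cos\psi+\beta\mathsf k'$ is $z(t)$ for some $t\le1-g/C$.

Every eigenvector $\xi$ of $\mathsf a'\cos\psi+\beta\mathsf k''$ with eigenvalue $z(t)$ is mapped to a multiple of $\Omega$ by the invertible operator $z(t)-\mathsf a\cos\psi-\beta\mathsf k$. By (10), $\xi$ is a multiple of $\xi_t$. Hence $f(S'_\psi)\Omega$ is a multiple of $V\xi_t$.

For active $\psi,\psi'$ with parameters $t,t'$, apply Lemma 6 to $f(S_\psi)f(S_{\psi'})$, $f(S_\psi)$ and $f(S_{\psi'})$. Summing the geometric series gives
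$$\frac{\langle v_\psi,v_{\psi'}\rangle}{u_\psi u_{\psi'}}=\frac{1+s\rho\,t_2t_2'}{1-t_1t_1'-t_2t_2'}+o(1)\ge\frac1{1+t}-o(1).$$
So $\langle v_\psi,v_{\psi'}\rangle>0$, and the reciprocal of this ratio lies in $[g^2/C,\;2-g/C]$. It follows that
$$\big|\langle v_\psi,v_{\psi'}\rangle-u_\psi u_{\psi'}\big|\le(1-g^2/C)\,\langle v_\psi,v_{\psi'}\rangle .$$

The norm of $Y_0$ equals that of the matrix with entries $\sqrt{w_\psi w_{\psi'}}\,\langle v_\psi,v_{\psi'}\rangle$. The norm of its compression to $\bar y^\perp$ equals that of the matrix with entries $\sqrt{w_\psi w_{\psi'}}\,(\langle v_\psi,v_{\psi'}\rangle-u_\psi u_{\psi'})$. By entrywise domination, the second norm is at most $(1-g^2/C)\|Y_0\|$.

For $C_*$ large the same bound holds for $Y$, with a larger $C$. By (12), the leading eigenvector of $Y$ has overlap at least $g^2/C$ with $\bar y$. ∎
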